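\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{On Lur'e equations and deflating subspaces\\
for implicit difference equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

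\begin{document}
\maketitle

\begin{abstract}
Consider a regular, I-controllable implicit difference equation that is
controllable at one, together with a quadratic cost. Bankmann and Voigt showed
that its Lur'e equation is solvable exactly when the Popov function is positive
semi-definite on the unit circle and a palindromic matrix pencil has a neutral
deflating subspace of a prescribed type. We derive this theorem from a dimension
count. The proof is self-contained and uses neither a condensed form nor a
reduction to explicit difference equations. It also shows that I-controllability
is not needed. The companion theorem for BVD pencils follows in the same way.
A scalar example shows that controllability at one cannot be omitted in the
palindromic case.
\end{abstract}

\section{Introduction}

This note concerns the matrix equation behind the problem of minimizing
\[
 \sum_{j=0}^\infty
 \begin{pmatrix}x_j\\u_j\end{pmatrix}^*\mat{Q&S\\S^*&R}
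 \begin{pmatrix}x_j\\u_j\end{pmatrix}
\]
along solutions of the \emph{implicit difference equation}
\begin{equation}\label{eq:ide}
 Ex_{j+1}=Ax_j+Bu_j,\qquad j=0,1,2,\dots
\end{equation}
Our standing assumptions are that $\K\in\{\R,\C\}$, that
$E,A,Q\in\K^{n\times n}$, $B,S\in\K^{n\times m}$ and $R\in\K^{m\times m}$ with
$Q$ and $R$ Hermitian, and that $zE-A$ is regular, i.e.,
$\det(zE-A)\not\equiv0$. The weights may be singular or indefinite. In this
generality the algebraic Riccati equation is replaced by a \emph{Lur'e equation}.

Reis \cite[Theorem~11]{Rei11} described the solutions of continuous-time Lur'e
equations by neutral deflating subspaces of an even matrix pencil. Reis, Rendel
and Voigt \cite[Theorem~6.2]{RRV15} extended this to differential-algebraic
systems. In discrete time, the role of the even pencil is played by a palindromic
pencil or by a so-called BVD pencil \cite{BMMX09}. The corresponding
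characterization is the central result of Bankmann and Voigt
\cite[Theorem~6.11]{BV17}, with a BVD version in \cite[Theorem~6.14]{BV17}.

The only proof of their theorem that we know of is the one in \cite{BV17}, parts
of which are carried out in the thesis \cite{Ban16}. It first settles the case
$E=I_n$ by normalizing the factors of the deflation identity
\cite[Theorem~6.4]{BV17}. A general system is then brought to feedback
equivalence form \cite[Theorem~2.6]{BV17}, and both the Lur'e equation and the
pencil are reduced to an explicit subsystem \cite[Lemmas~6.6, 6.7 and~6.9]{BV17}.
Finally, deflating subspaces are carried to and from this subsystem by further
block eliminations.

Our aim is to replace these steps by one observation. Let $z\cA^*-\cA$ be the
palindromic pencil of a system that is controllable at one, and let $Y$ be a basis
matrix of an $(\cA^*-\cA)$-neutral subspace of dimension $n+m$. Then
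$\im(\cA^*-\cA)Y=\ker Y^*$ for dimension reasons, and therefore
\[
 \rk\mat{\cA^*Y&\cA Y}=n+\rk Y^*\cA Y.
\]
The left-hand side decides whether the deflation identity holds. For the subspaces
in the theorem, $Y^*\cA Y$ represents the Hermitian form that the Lur'e equation
asks us to factor. This gives both implications at once, and the factors in the
deflation identity never have to be computed.

Several ingredients are known. For regular palindromic pencils, the connection
between deflation and the vanishing of such a compression is used by Mackey,
Mackey, Mehl and Mehrmann \cite{MMMM09} and by Benner, Iannazzo, Meini and Palitta
\cite[Theorem~1]{BIMP21}. The formula above can be read as a version of it with a
rank defect. Lemma~\ref{lem:space} is a familiar invariance argument for descriptor
systems, cf.\ \cite{BR13,RRV15}. Lemma~\ref{lem:neutral} adapts the classical
description of self-adjoint linear relations \cite{Are61}, and for I-controllable
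systems its subspaces are those of \cite[Remarks~6.12 and~6.15]{BV17}.
Lemma~\ref{lem:rank} is the rank criterion of \cite[Lemma~12]{Rei11} and
\cite[Lemmas~3.2 and~6.2]{BV17}, stated on the system space. We prove everything
that we use.

Section~\ref{sec:prelim} fixes notation and describes the system space and the
relevant neutral subspaces. The theorem of Bankmann and Voigt is
Theorem~\ref{thm:main}, and its proof is complete in Section~\ref{sec:pal}. The
remaining parts are supplements. Section~\ref{sec:bvd} treats BVD pencils, and
Section~\ref{sec:one} answers a question from \cite[Section~8]{BV17} about
controllability at one.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Matrix Pencils}

We combine state and input into $w=(x,u)\in\K^{n+m}$ and set
\[
 F:=\mat{E&0},\qquad G:=\mat{A&B},\qquad D:=F-G,\qquad H:=\mat{Q&S\\S^*&R}.
\]
Then \eqref{eq:ide} reads $Fw_{j+1}=Gw_j$. The system is \emph{controllable at one}
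if $\rk D=n$. Its \emph{palindromic pencil} is $z\cA^*-\cA$ and its
\emph{BVD pencil} is $z\cE-\cA$, where
\[
 \cA:=\mat{0&G\\F^*&H},\qquad \cE:=\mat{0&F\\G^*&0}
\]
are square matrices of size $2n+m$. For $T\in\K^{n\times(n+m)}$ we put
\[
 J_T:=\mat{0&T\\-T^*&0},\qquad\text{so that}\qquad \cA^*-\cA=J_D .
\]
A subspace $\cY$ is \emph{$J$-neutral} if $y^*Jy'=0$ for all $y,y'\in\cY$.

Let $zM_1-M_0$ be a pencil, let $Y$ be a basis matrix of a subspace, and consider
the identity
\begin{equation}\label{eq:defl}
 (zM_1-M_0)Y=Z(z\tilde E-\tilde A),
\end{equation}
where $Z$ has $p$ columns. Matrices $\tilde E,\tilde A$ with \eqref{eq:defl} exist
exactly when the columns of $M_1Y$ and $M_0Y$ lie in $\im Z$. Hence
\begin{equation}\label{eq:factor}
 \text{\eqref{eq:defl} holds for some } Z,\tilde E,\tilde A
 \quad\Longleftrightarrow\quad \rk\mat{M_1Y&M_0Y}\le p .
\end{equation}
The subspace $\im Y$ is \emph{deflating} if \eqref{eq:defl} holds with
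$\rk_{\K(z)}(z\tilde E-\tilde A)=p$.

\subsection{System Space}

The \emph{system space} $\cV$ is the smallest subspace of $\K^{n+m}$ that contains
all values $w_j$ of all solutions of \eqref{eq:ide}. The solutions form a
shift-invariant vector space, so $\cV$ is simply the set of their initial values
$w_0$. Let $\Pi$ be the orthogonal projector onto $\cV$, and put
\[
 \cU:=F\cV\subseteq\K^n,\qquad n_1:=\dim\cU .
\]
The system is \emph{I-controllable} if $\cU=\im E$. In that case $n_1=\rk E$, which
is the number $n_1$ in \cite[Theorem~6.11]{BV17}.

\begin{lemma}\label{lem:space}
For every $\lambda\in\K$ we have $\cV=\{w:(\lambda F-G)w\in\cU\}$. In particular,
$G\cV\subseteq\cU$ and $\dim\cV=n_1+m$. If $\rk D=n$, then $D\cV=\cU$.
\end{lemma}

\begin{proof}
Along a solution $Gw_0=Fw_1\in\cU$, which gives ``$\subseteq$''. Conversely, let
$(\lambda F-G)w=Fv$ with $v\in\cV$. Then $Gw=F(\lambda w-v)$, so $\cV':=\cV+\K w$
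satisfies $G\cV'\subseteq F\cV'$. Starting from $w_0=w$, we can thus choose
$w_{j+1}\in\cV'$ with $Fw_{j+1}=Gw_j$ recursively. Hence $w\in\cV$.

By regularity, $\lambda F-G$ is onto for some $\lambda\in\K$. Its kernel then has
dimension $m$, so $\dim\cV=n_1+m$. For the last claim take $\lambda=1$.
\end{proof}

\subsection{Neutral Subspaces}

We write vectors in $\K^{2n+m}$ as $(\mu,w)$ with $\mu\in\K^n$ and $w\in\K^{n+m}$.
A subspace \emph{lies over} $\cV$ if its image under $(\mu,w)\mapsto w$ equals $\cV$.

\begin{lemma}\label{lem:neutral}
Let $T\in\K^{n\times(n+m)}$ satisfy $T\cV=\cU$. The $J_T$-neutral subspaces of
dimension $n+m$ that lie over $\cV$ are exactly the spaces
\[
 \cY_T(X):=\{(k-XTw,\,w):\ w\in\cV,\ k\in\cU^\perp\},
 \qquad X=X^*\in\K^{n\times n}.
\]
\end{lemma}

\begin{proof}
Neutrality means that $\mu^*Tw'=(Tw)^*\mu'$ for any two elements $(\mu,w)$ and
$(\mu',w')$. On $\cY_T(X)$ both sides equal $-(Tw)^*XTw'$. This space lies over
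$\cV$ and has dimension $(n-n_1)+(n_1+m)=n+m$.

Conversely, let $\cY$ have the three properties. Choose $(\mu_i,w_i)\in\cY$ such
that the vectors $e_i:=Tw_i$ form an orthonormal basis of $\cU$. Since
$\mu_i^*e_j=e_i^*\mu_j$, the matrix $X:=-\sum_{i,j}(\mu_i^*e_j)\,e_ie_j^*$ is
Hermitian. For $(\mu,w)\in\cY$ and every $i$ we have
$e_i^*\mu=\mu_i^*Tw=-e_i^*XTw$, that is, $\mu+XTw\in\cU^\perp$. Thus
$\cY\subseteq\cY_T(X)$, and the dimensions agree.
\end{proof}

\section{Lur'e Equations}

The \emph{Popov function} is the rational matrix
\[
 \Phi(z):=W(\bar z^{-1})^*HW(z),\qquad W(z):=\mat{(zE-A)^{-1}B\\I_m},
\]
and we set $q:=\rk_{\K(z)}\Phi(z)$. Let $\Lambda$ be the set of all $\lambda\in\C$
with $|\lambda|=1$ and $\det(\lambda E-A)\ne0$. For Hermitian $X\in\K^{n\times n}$
put
\[
 \cM(X):=G^*XG-F^*XF+H=\mat{A^*XA-E^*XE+Q&A^*XB+S\\B^*XA+S^*&B^*XB+R}
\]
and $\cM_\cV(X):=\Pi\cM(X)\Pi$. A solution of the \emph{Lur'e equation} is a triple
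$(X,K,L)\in\K^{n\times n}\times\K^{q\times n}\times\K^{q\times m}$ with $X=X^*$ such
that $\cM(X)$ and $\mat{K&L}^*\mat{K&L}$ agree as forms on $\cV$, that is,
\begin{equation}\label{eq:lure}
 \cM_\cV(X)=\Pi\mat{K^*\\L^*}\mat{K&L}\Pi .
\end{equation}

\subsection{A Rank Criterion}

We begin by eliminating $K$ and $L$.

\begin{lemma}\label{lem:rank}
A Hermitian $X\in\K^{n\times n}$ is part of a solution $(X,K,L)$ of
\eqref{eq:lure} if and only if $\Phi\succeq0$ on $\Lambda$ and
$\rk\cM_\cV(X)\le q$.
\end{lemma}

\begin{proof}
Let $\lambda\in\Lambda$ and $W:=W(\lambda)$. Then $GW=\lambda FW$, so
$(\lambda^jw)_j$ solves \eqref{eq:ide} for every column $w$ of $W$. Hence
$\Pi W=W$; if $\K=\R$, consider real and imaginary parts separately. Since
$|\lambda|=1$, we also have $(GW)^*X(GW)=(FW)^*X(FW)$, and therefore
\[
 \Phi(\lambda)=W^*HW=W^*\cM(X)W=W^*\cM_\cV(X)W .
\]
Thus \eqref{eq:lure} implies both conditions.

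For the converse, choose $\lambda\in\Lambda$ with $\rk\Phi(\lambda)=q$, which
excludes only finitely many points. Then $\cM_\cV(X)$ is positive definite on the
$q$-dimensional space $W\im\Phi(\lambda)\subseteq\C^{n+m}$, so it has at least $q$
positive eigenvalues. By the rank bound it has exactly $q$, and all other
eigenvalues vanish. The spectral theorem gives $\cM_\cV(X)=C^*C$ with
$C\in\K^{q\times(n+m)}$, and $\mat{K&L}:=C$ satisfies \eqref{eq:lure}.
\end{proof}

\subsection{Palindromic Matrix Pencils}\label{sec:pal}

The next lemma is the dimension count announced in the introduction.

\begin{lemma}\label{lem:count}
Let $\rk D=n$, let $X$ be Hermitian, and let $Y$ be a basis matrix of $\cY_D(X)$.
Then
\[
 \rk\mat{\cA^*Y&\cA Y}=n+\rk\cM_\cV(X).
\]
\end{lemma}

\begin{proof}
The matrix $J_D=\cA^*-\cA$ has rank $2n$, so its kernel has dimension $m$. As
$\rk Y=n+m$, this gives $\rk J_DY\ge n$. By neutrality, $\im J_DY$ is contained in
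the $n$-dimensional space $\ker Y^*$. Hence $\im J_DY=\ker Y^*$ and
\[
 \im\mat{\cA^*Y&\cA Y}=\ker Y^*+\im\cA Y .
\]
The restriction of $Y^*$ to this space has kernel $\ker Y^*$ and image
$\im Y^*\cA Y$. So the space has dimension $n+\rk Y^*\cA Y$.

Let $Y_\mu$ and $Y_w$ consist of the first $n$ and the last $n+m$ rows of $Y$. The
columns of $Y_\mu+XDY_w$ lie in $\cU^\perp$, while those of $FY_w$ and $GY_w$ lie
in $\cU$. Therefore
\begin{align*}
 Y^*\cA Y&=Y_\mu^*GY_w+(FY_w)^*Y_\mu+Y_w^*HY_w\\
 &=Y_w^*\bigl(-(F-G)^*XG-F^*X(F-G)+H\bigr)Y_w=Y_w^*\cM(X)Y_w .
\end{align*}
Since $\im Y_w=\cV=\im\Pi$, this matrix has the same rank as $\cM_\cV(X)$.
\end{proof}

We arrive at \cite[Theorem~6.11]{BV17}, without its hypothesis of I-controllability.

\begin{theorem}\label{thm:main}
Let $zE-A$ be regular and let $\rk\mat{E-A&B}=n$. The following statements are
equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
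 \item The Lur'e equation \eqref{eq:lure} has a solution.
 \item We have $\Phi\succeq0$ on $\Lambda$, and there are
 $Y\in\K^{(2n+m)\times(n+m)}$ and $Z\in\K^{(2n+m)\times(n+q)}$ with the following
 properties, where $Y_w$ denotes the last $n+m$ rows of $Y$:
 \begin{enumerate}[label=\textup{(\roman*)}]
  \item $\rk\mat{E-A&-B}Y_w=n_1$;
  \item $\im Y$ has dimension $n+m$ and is $(\cA^*-\cA)$-neutral;
  \item $\im Y_w=\cV$;
  \item $(z\cA^*-\cA)Y=Z(z\tilde E-\tilde A)$ for some
  $\tilde E,\tilde A\in\K^{(n+q)\times(n+m)}$.
 \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:space} we have $D\cV=\cU$, so (i) follows from (iii). By
Lemma~\ref{lem:neutral}, conditions (ii) and (iii) hold if and only if $Y$ is a
basis matrix of $\cY_D(X)$ for some Hermitian $X$. For such a $Y$,
\eqref{eq:factor} and Lemma~\ref{lem:count} show that a matrix $Z$ with (iv) exists
if and only if $\rk\cM_\cV(X)\le q$. Thus (b) says that $\Phi\succeq0$ on $\Lambda$
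and $\rk\cM_\cV(X)\le q$ for some Hermitian $X$. By Lemma~\ref{lem:rank}, this
is (a).
\end{proof}

The proof is constructive in both directions. A solution $(X,K,L)$ gives the
subspace $\cY_D(X)$, and $X$ is obtained from a subspace by the formula in the proof
of Lemma~\ref{lem:neutral}.

\begin{example}
The running example of \cite{BV17} is
\[
 E=\mat{0&0\\0&1},\qquad A=\mat{-1&1\\1&0},\qquad B=\mat{-1\\0},\qquad H=I_3 .
\]
Here $\Phi\ge1$ on $\Lambda$, $q=1$, $\cU=\{0\}\times\K$ and
$\cV=\{(s-u,s,u):s,u\in\K\}$. For $X=\diag(0,\xi)$ with $\xi\in\R$ we find
\[
 \cY_D(X)=\{(k,-\xi u,s-u,s,u):k,s,u\in\K\}.
\]
In the coordinates $(k,s,u)$,
\[
 Y^*\cA Y=\mat{0&0&0\\0&2&-\xi-1\\0&-\xi-1&\xi+2}.
\]
This matrix has rank one exactly for $\xi=\pm\sqrt3$. The value $\sqrt3$ gives the
subspace found in \cite[Example~6.13]{BV17}.
\end{example}

\subsection{BVD Matrix Pencils}\label{sec:bvd}

Taking $T=F$ instead of $T=D$ yields \cite[Theorem~6.14]{BV17}, again without
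I-controllability. The row operation in the proof is, up to a feedback, the one used
for explicit systems in \cite[Lemma~3.3]{FN12}.

\begin{theorem}\label{thm:bvd}
Let $zE-A$ be regular. The Lur'e equation \eqref{eq:lure} has a solution if and only
if statement \textup{(b)} of Theorem~\ref{thm:main} holds with $\mat{E-A&-B}$,
$\cA^*-\cA$ and $z\cA^*-\cA$ replaced by $F$, $J_F$ and $z\cE-\cA$, respectively.
\end{theorem}

\begin{proof}
Since $F\cV=\cU$, the proof of Theorem~\ref{thm:main} applies once we show that
$\cE\cY+\cA\cY$ has dimension $n+\rk\cM_\cV(X)$ for $\cY=\cY_F(X)$. For
$y=(k-XFw,w)\in\cY$ we compute
\[
 P\cE y=(Fw,\ G^*k),\qquad P\cA y=(Gw,\ F^*k+\cM(X)w),
 \qquad\text{where}\quad P:=\mat{I_n&0\\G^*X&I_{n+m}}.
\]
Lemma~\ref{lem:space} with $\lambda=0$ gives $G^*\cU^\perp=\cV^\perp$. Hence
$P\cE\cY=\cU\times\cV^\perp$, a space of dimension $n$. Because $Gw\in\cU$ and
$F^*k\in\cV^\perp$, we obtain
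\[
 P(\cE\cY+\cA\cY)=\cU\times\bigl(\cV^\perp\oplus\im\cM_\cV(X)\bigr).
\]
As $P$ is invertible, the claim follows.
\end{proof}

\begin{remark}
In both theorems $\im Y$ is automatically deflating, cf.\
\cite[Remarks~6.12 and~6.15]{BV17}. Choose $\lambda\in\Lambda\setminus\{1\}$ with
$\rk\Phi(\lambda)=q$, and let $(\mu,w)$ be in the kernel of the pencil at
$z=\lambda$. Then
\[
 (\lambda F-G)w=0,\qquad(\lambda G^*-F^*)\mu+cHw=0,
\]
where $c=\lambda-1$ or $c=-1$. The first equation gives $w=W(\lambda)u$ for some
$u$. Multiplying the second by $W(\lambda)^*$ gives $\Phi(\lambda)u=0$. Moreover,
$u$ determines $\mu$, since $\lambda A^*-E^*=-\lambda(\lambda E-A)^*$ is invertible.
So the kernel has dimension at most $m-q$, and (iv) forces
$\rk(\lambda\tilde E-\tilde A)\ge(n+m)-(m-q)=n+q$.
\end{remark}

\subsection{Controllability at One}\label{sec:one}

Bankmann and Voigt ask whether the hypothesis $\rk D=n$ can be removed in the
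palindromic case \cite[Section~8]{BV17}. It cannot, even if condition (i) is deleted
as well.

\begin{example}\label{ex:one}
Let $n=m=1$, $E=A=R=1$, $B=S=0$ and $Q\in\{0,1\}$. Then $\cV=\K^2$, $n_1=1$, $D=0$,
$\Phi=1$, $q=1$ and
\[
 \cM(X)=\mat{Q&0\\0&1},\qquad \cA=\cA^*=\mat{0&1&0\\1&Q&0\\0&0&1}.
\]
For $Q=0$ the Lur'e equation is solvable, but (i) cannot hold. For $Q=1$ it is not
solvable, although (ii)--(iv) hold with
$Y=\left[\begin{smallmatrix}0\\I_2\end{smallmatrix}\right]$, $Z=\cA Y$ and
$\tilde E=\tilde A=I_2$.

In fact, the substitution $(\mu,x,u)\mapsto(\mu+x/2,x,u)$ is a congruence between
the two palindromic pencils. So solvability cannot in general be decided from
$(E,A,B)$, $\Phi$ and the congruence class of $z\cA^*-\cA$ alone.
\end{example}

\section{Conclusions and Outlook}

For regular systems that are controllable at one, the correspondence between the
Lur'e equation and deflating subspaces of the palindromic pencil comes down to the
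rank formula of Lemma~\ref{lem:count}. For the BVD pencil the analogous formula
needs only regularity. Neither result requires I-controllability. By
Example~\ref{ex:one}, a palindromic criterion that also covers uncontrollable modes
at one would have to use more of the pencil than its congruence class. The results
of \cite{BV17} on the Kalman--Yakubovich--Popov inequality, on inertia and on
optimal controls are separate statements and have not been revisited here.

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

\bibitem{Are61}
R.~Arens. Operational calculus of linear relations.
\emph{Pacific Journal of Mathematics}, 11:9--23, 1961.

\bibitem{Ban16}
D.~Bankmann. \emph{On Linear-Quadratic Control Theory of Implicit Difference
Equations}. Master's thesis, Technische Universit\"at Berlin, 2016.

\bibitem{BV17}
D.~Bankmann and M.~Voigt. On linear-quadratic optimal control of implicit difference
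equations. Preprint arXiv:1703.01217, 2017.

\bibitem{BIMP21}
P.~Benner, B.~Iannazzo, B.~Meini, and D.~Palitta. Palindromic linearization and
numerical solution of nonsymmetric algebraic $T$-Riccati equations.
Preprint arXiv:2110.03254, 2021.

\bibitem{BR13}
T.~Berger and T.~Reis. Controllability of linear differential-algebraic systems --
a survey. In \emph{Surveys in Differential-Algebraic Equations I}, pages 1--61.
Springer, Berlin, 2013.

\bibitem{BMMX09}
R.~Byers, D.~S. Mackey, V.~Mehrmann, and H.~Xu. Symplectic, BVD, and palindromic
approaches to discrete-time control problems. In \emph{Collection of Papers Dedicated
to the 60-th Anniversary of Mihail Konstantinov}, pages 81--102. RODINA, Sofia, 2009.

\bibitem{FN12}
A.~Ferrante and L.~Ntogramatzidis. The extended symplectic pencil and the
finite-horizon LQ problem with two-sided boundary conditions.
Preprint arXiv:1208.6481, 2012.

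\bibitem{MMMM09}
D.~S. Mackey, N.~Mackey, C.~Mehl, and V.~Mehrmann. Numerical methods for palindromic
eigenvalue problems: Computing the anti-triangular Schur form.
\emph{Numerical Linear Algebra with Applications}, 16(1):63--86, 2009.

\bibitem{Rei11}
T.~Reis. Lur'e equations and even matrix pencils.
\emph{Linear Algebra and its Applications}, 434(1):152--173, 2011.

\bibitem{RRV15}
T.~Reis, O.~Rendel, and M.~Voigt. The Kalman--Yakubovich--Popov inequality for
differential-algebraic systems.
\emph{Linear Algebra and its Applications}, 485:153--193, 2015.

\end{thebibliography}
\end{document}
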